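# Majority-of-Three Has Exponential Tails for Every Class and Every Bounded Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Velegkas [2026] and Rawal and Zhivotovskiy [2026] recently proved that the majority vote of three independent ERMs is an optimal PAC learner. For a binary class of VC dimension $d$, they show that two independent ERMs err together on a set of mass $O((d+t)/n)$ with probability $1-e^{-t}$. We strengthen this theorem and remove its assumptions on the class. For *every* class and *every* loss with values in $[0,1]$, the overlap of two independent interpolators is $O(\varepsilon_n+(1+t)/n)$ with probability $1-e^{-t}$, where $\varepsilon_n$ is the worst-case *expected* overlap. This is tight, up to absolute constants, for each nondegenerate problem. It follows from a distribution-dependent bound that applies to arbitrary learners. In binary classification, that bound replaces $d$ by the VC dimension of the class on the observed sample. For the squared loss, it controls the median of three predictors by their training errors and the squared Rademacher complexity, with no factor of $\log n$.

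## 1 Introduction

In realizable PAC learning, $n$ independent points from a distribution $P$ are labeled by a target $f^\star$ from a class $\mathcal F$ of VC dimension $d$. An empirical risk minimizer (ERM) outputs some $\widehat f_S\in\mathcal F$ that agrees with the sample $S$. With probability $1-\delta$ its error is $O((d\log(n/d)+\log(1/\delta))/n)$ [Blumer et al., 1989]. Hanneke [2016], following Simon [2015], removed the factor $\log(n/d)$ by voting over many ERMs, which matches the lower bound of Ehrenfeucht et al. [1989]. Other optimal learners were given by Larsen [2023] and Aden-Ali et al. [2023b].

Aden-Ali et al. [2024] showed that three ERMs trained on independent samples already have optimal *expected* error. The high-probability statement remained open until Velegkas [2026] and Rawal and Zhivotovskiy [2026] proved that the error sets $B_S,B_T$ of two independent ERMs satisfy

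$$\mathbb P\Big\{P(B_S\cap B_T)>C\,\frac{d+t}{n}\Big\}\le e^{-t},\qquad t\ge0. \tag{1}$$

The second step was not automatic, since a learner can be optimal in expectation and have tails no better than Markov's inequality gives [Aden-Ali et al., 2023a].

The rate in (1) is optimal as a function of $d$. However, it ignores the distribution, it is vacuous when $d=\infty$, and it concerns only the zero-one loss. A real-valued loss can be treated by applying (1) to each of its level sets, but this loses a factor $\log n$ in basic examples (Section 3.1). We ask which quantity governs the tail in general.

**Main contribution.** The answer is the mean. Let $\ell_h(x)\in[0,1]$ be any loss, and define the overlap of independently trained hypotheses by $Z=\int\min\{\ell_{h_S},\ell_{h_T}\}\,dP$. Let $\varepsilon_n$ be the supremum of $\mathbb EZ$ over distributions and interpolators for the given class. We prove

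$$\mathbb P\Big\{Z>C\Big(\varepsilon_n+\frac{1+t}{n}\Big)\Big\}\le e^{-t},\qquad t\ge0, \tag{2}$$

with an absolute constant $C$, together with a matching lower bound. For VC classes, $\varepsilon_n=O(d/n)$ and (2) gives (1).

We derive (2) from Theorem 2.1, which depends on the distribution and allows nonzero training error. That theorem also improves (1) in its original setting: $d$ can be replaced by the size of the largest shattered subset *of the sample*.

**Closest earlier work.** Apart from the two proofs of (1), the nearest results are in-expectation bounds for three large-margin voting classifiers [Høgsgaard and Larsen, 2025] and for the median of three interpolators under a cutoff loss [Høgsgaard et al., 2026]. Both concern a zero-one valued loss and a worst-case combinatorial dimension. Aden-Ali et al. [2023b] turn leave-one-out bounds into tail bounds for general bounded losses, but they aggregate order $n$ predictors to do so. The VC dimension of the sample controls the expected error of the one-inclusion algorithm [Haussler et al., 1994], and its concentration was proved by Boucheron et al. [2000]. Section 3.1 credits the ideas used in our proof.

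## 2 Setting and main results

Let $\mathcal X$ be a measurable space of examples. Labels, if any, are part of the example. A *problem* consists of a set $\mathcal H$ of hypotheses and, for each $h\in\mathcal H$, a *loss* $\ell_h:\mathcal X\to[0,1]$ and a *training cost* $c_h:\mathcal X\to[0,\infty]$ with $c_h\ge\ell_h$. We assume that some hypothesis has finite cost everywhere. For $S=(X_1,\dots,X_n)$, write $c_h(S)=\sum_ic_h(X_i)$. A *learner* maps $S$ and an independent random seed to some $h_S\in\mathcal H$. For two runs with independent samples $S,T\sim P^n$ and independent seeds, the *overlap* is

$$Z:=\int \ell_{h_S}\wedge\ell_{h_T}\,dP.$$

In an *interpolation problem*, all costs are $0$ or $\infty$. We say that $h$ *fits* $x$ if $c_h(x)=0$, so some $h^\star$ fits every example. An *interpolator* is a learner whose output always fits its sample. Realizable classification and regression are of this form, with $\mathcal X$ the graph of the target.

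Logarithms are natural and $0\cdot\infty=0$. As usual, we assume that the suprema below are measurable and that losses and costs of learners are jointly measurable in the sample, the seed and the example.

### 2.1 Main theorem

Our complexity measure is the largest expected overlap that can be produced on a finite sequence by training on a random half of it, net of training cost.

Fix $z=(z_1,\dots,z_m)\in\mathcal X^m$ and $G\subseteq[m]$. A *rule on $G$* assigns to every $I\subseteq G$ a finitely supported distribution on $\mathcal H$. Draw $I$ uniformly among the subsets of $G$, draw $h$ according to the rule, and let $h'$ be an independent copy of $h$. The *value* of the rule is

$$\sum_{i\in G}\mathbb E\big[\ell_h(z_i)\wedge\ell_{h'}(z_i)-\mathbf 1\{i\in I\}\,c_h(z_i)\big]. \tag{3}$$

The *overlap dimension* $D(z)\in[0,m]$ is the supremum of (3) over all $G$ and all rules. Put $D_n(P):=\mathbb E_{S\sim P^n}D(S)$.

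**Theorem 2.1.** *There is an absolute constant $C$ such that, for every problem, learner, distribution $P$, $n\ge1$ and $t\ge0$,*

$$\mathbb P\left\{Z>C\,\frac{D_n(P)+c_{h_S}(S)+c_{h_T}(T)+1+t}{n}\right\}\le e^{-t}.$$

Interpolators have zero training cost. Our first corollary concerns the setting of (1). Let $\mathrm{VC}(\mathcal F|_S)$ be the size of the largest subset of $S$ shattered by $\mathcal F$. In all corollaries, $C$ is an absolute constant and $S_1,S_2,S_3\sim P^n$ are independent.

**Corollary 2.2.** *Let $\mathcal F$ be any binary class, let $f^\star\in\mathcal F$, and put $d_n:=\mathbb E_{S\sim P^n}\mathrm{VC}(\mathcal F|_S)$. For every ERM, (1) holds with $d_n+1$ in place of $d$. Moreover, with probability at least $1-\delta$,*

$$P\big\{\mathrm{Maj}(\widehat f_{S_1},\widehat f_{S_2},\widehat f_{S_3})\ne f^\star\big\}\le C\,\frac{\min\{d_n,\mathrm{VC}(\mathcal F|_{S_1})\}+\log(e/\delta)}{n}.$$

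Always $d_n\le d$, and the gap can be infinite. For monotone classifiers on $[0,1]^2$ we have $d=\infty$. The shattered sets are the antichains, so $d_n=O(\sqrt n)$ under the uniform distribution.

The next corollary determines the worst-case tail for each interpolation problem separately.

**Corollary 2.3.** *In an interpolation problem, let $\varepsilon_n$ be the supremum of $\mathbb EZ$ over all distributions and interpolators with sample size $n$.*

*(i) Inequality (2) holds for every distribution and every interpolator.*

*(ii) Suppose the problem is nondegenerate: some hypothesis fits one example and has loss at least $1/2$ on another. There is an absolute constant $t_0$ such that, for all $n\ge1$ and $t\ge t_0$, some distribution and interpolator satisfy*

$$\mathbb P\big\{Z\ge\tfrac1{16}\big(\varepsilon_n+\min\{1,t/n\}\big)\big\}\ge e^{-t}.$$

For real-valued prediction, the majority becomes the pointwise median. Let the examples be pairs $(\xi,y)$, let the hypotheses be real functions $f$, and let $\ell_f(\xi,y)=\phi(f(\xi),y)$, where each $\phi(\cdot,y):\mathbb R\to[0,1]$ is quasi-convex. Write $L(f)=\int\ell_f\,dP$ and $\widehat f=\mathrm{Med}(f_{S_1},f_{S_2},f_{S_3})$.

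**Corollary 2.4.** *(i) In an interpolation problem of this form, let $r_n$ be the supremum of $\mathbb EL(\widehat f)$ over distributions and interpolators. For every distribution and interpolator, with probability at least $1-\delta$,*

$$L(\widehat f)\le C\Big(r_n+\frac{\log(e/\delta)}n\Big).$$

*(ii) Let $\mathcal F$ be a class of $[0,1]$-valued functions, let $y\in[0,1]$, and let $\ell_f(\xi,y)=(f(\xi)-y)^2$. Put $R_n:=\sup_{\xi_1,\dots,\xi_n}\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_i\sigma_if(\xi_i)$, with independent uniform signs $\sigma_i$. For every distribution and every learner with outputs in $\mathcal F$, with probability at least $1-\delta$,*

$$L(\widehat f)\le C\Big(\sum_{j=1}^3\widehat L_j+R_n^2+\frac{\log(e/\delta)}n\Big),$$

*where $\widehat L_j$ is the average loss of $f_{S_j}$ on $S_j$.*

For comparison, the bound of Srebro et al. [2010] for a single predictor contains $R_n^2\log^3n$. Their bound has leading coefficient one on the training error, and ours does not.

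### 2.2 A technical tool from Talagrand [1995]

We use the case $q=2$ of Theorem 3.1.1 of Talagrand [1995].

**Lemma 2.5** ([Talagrand, 1995])**.** *For $\mathcal B\subseteq\mathcal X^n$ with $P^n(\mathcal B)>0$, let $\rho_{\mathcal B}(z):=\min_{y,y'\in\mathcal B}\#\{i:z_i\notin\{y_i,y_i'\}\}$. Then $\mathbb E_{z\sim P^n}2^{\rho_{\mathcal B}(z)}\le P^n(\mathcal B)^{-2}$.*

We write $\mathrm{KL}$ for relative entropy and $\mathrm{MI}$ for mutual information. Besides the chain rule and data processing, we use the Donsker–Varadhan inequality: for $Y$ bounded above,

$$\mathbb E_QY\le\mathrm{KL}(Q\|\mathbb P)+\log\mathbb E_{\mathbb P}\,e^Y. \tag{4}$$

## 3 Proof overview

For this overview we ignore training costs. Every $v\in[0,1]$ satisfies

$$v\le\sum_{k\ge1}2^{-k}\mathbf 1\{v>2^{-k}\}\le2v. \tag{5}$$

Represent $h_S$ by the vector $V(k,x)=\mathbf 1\{\ell_{h_S}(x)>2^{-k}\}$, and give *scale* $k$ the measure $n2^{-k}P$. Represent $h_T$ by $V'$ in the same way. By (5), $nZ\le\langle V,V'\rangle$.

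Condition on the event that $Z$ is large, and let $e^{-\kappa}$ be its probability. The vectors $V,V'$ become dependent, but $\mathrm{MI}(V;V')\le\kappa$. It suffices to prove $\mathbb E\langle V,V'\rangle\lesssim A:=1+D_n(P)+\kappa$, because this forces $\kappa$ to be large.

The first step concerns a single learner. For any side information $U$, we show

$$\mathbb E\big\|\mathbb E[V_{\ge k}\mid U]\big\|^2\lesssim A+2^{-k}\,\mathrm{MI}(V;U), \tag{6}$$

where $V_{\ge k}$ keeps only the scales $k,k+1,\dots$. The overlap dimension describes only average behavior, whereas (6) covers rare events. We bridge this gap with an inequality that bounds an exponential moment by a first moment on a subset of the coordinates (Lemma 4.3). At each single scale we also prove (6) with the exponent $3/2$ in place of $2$.

The second step concerns a single scale. We reveal the common errors of the two learners at the times of a Poisson process. If the overlap exceeds what conditional independence would predict, each revelation reduces the conditional mutual information between the learners, on average. At most $\kappa$ is available, so this cannot go on for long (Lemma 4.5).

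These two steps bound each scale by $O(A)$. The third step sums over the scales without losing a factor. By (6), scale $k$ tolerates $2^kA$ units of information. We choose a summary $U_k$ of $V$ of that size, such that further information barely moves $M^{(k)}=\mathbb E[V_{\ge k}\mid U_k]$. We then reveal common errors for a time of order $2^{k/2}$. This is long enough to replace $V$ by $M^{(k)}$ at scale $k$, and it spends far less than $2^kA$ units of information. The error is $O(2^{-k/4}A)$, which is summable. The remaining terms telescope to $\mathbb E\langle M^{(1)},M'^{(1)}\rangle=O(A)$.

### 3.1 Comparison with the analyses of Velegkas [2026] and Rawal and Zhivotovskiy [2026]

Both papers extend an identity of Aden-Ali et al. [2024] to the moments of $Z$ and condition on one common error at a time. They control the resulting conditional error probabilities by applying a VC bound to their level sets. Our second step is an information-theoretic form of their recursion, and our estimate with exponent $3/2$ follows their level-set argument.

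The new parts are the passage from a first moment to (6) and the summation over scales. To see why the latter is needed, take $\mathcal F=\{f\in[0,1]^{\mathbb N}:\sum_\xi f(\xi)^2\le1\}$ with target $0$ and the squared loss. For small $\theta$, the sets $\{f^2>\theta\}$ have VC dimension of order $1/\theta$. Integrating (1) over $\theta$ therefore gives at best $\int_0^1\min\{1,1/(\theta n)\}\,d\theta\asymp(\log n)/n$. Here $R_n\le n^{-1/2}$, so Corollary 2.4 gives $O(\log(e/\delta)/n)$.

Several other ideas are borrowed. The induction in Lemma 4.3 is modeled on the proof of the Sauer–Shelah lemma by Pajor [1985]. Revealing random coordinates to reduce correlation is the pinning method of Montanari [2008] and Raghavendra and Tan [2012], and (12) below is analogous to the Poisson channel identities of Guo et al. [2008]. The summaries $U_k$ are chosen by an energy increment argument, as in regularity lemmas [Frieze and Kannan, 1999, Tao, 2006]. Subtracting a training cost in (3) is in the spirit of offset complexities [Liang et al., 2015].

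## 4 Formal Proof Details

Throughout, $I$ denotes a uniformly random subset of the relevant index set. We begin with two auxiliary lemmas, proved in Appendix A. The first is the standard application of Lemma 2.5 to subadditive functions [Schechtman, 2003]. The second rests on the disambiguation procedure of Alon et al. [2021].

**Lemma 4.1.** *For $S\sim P^n$ we have $\mathbb E\,2^{D(S)}\le2^{4D_n(P)+2}$. Also, $D_n(P)\le2D(S)+2\log_2(1/\delta)$ with probability at least $1-\delta$.*

A family $\mathcal C\subseteq\{0,1,*\}^m$ *shatters* $G\subseteq[m]$ if every element of $\{0,1\}^G$ is the restriction of a member of $\mathcal C$.

**Lemma 4.2.** *Suppose that a nonempty $\mathcal C\subseteq\{0,1,*\}^m$ shatters no set of size greater than $d$. Then, for every $b\in(0,1]$,*

$$\log\mathbb E\max_{\pi\in\mathcal C}\ (3/2)^{\#\{i\notin I:\ \pi_i=1\}}\,(1/2)^{\#\{i\in I:\ \pi_i\ne0\}}\le3d\log^2(1/b)+2bm.$$

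The next lemma is the step from first moments to exponential moments.

**Lemma 4.3.** *For $i\in[m]$, let $r_i:\mathcal H\to[0,1]$ and $\gamma_i:\mathcal H\to[0,\infty]$. Suppose that some $h$ has all $\gamma_i(h)$ finite. Then*

$$\log\mathbb E\exp\sup_h\Big[\frac14\sum_{i\notin I}r_i(h)-\sum_{i\in I}\gamma_i(h)\Big]\le\max_{G\subseteq[m]}\mathbb E\sup_h\Big[\sum_{i\in G\setminus I}r_i(h)-\sum_{i\in G\cap I}\gamma_i(h)\Big].$$

*Proof.* For $0\le j\le m$ and $G\subseteq[j]$, define the finite quantity

$$\Psi_j:=\sup_h\Big[\sum_{i\in G\setminus I}r_i(h)-\sum_{i\in G\cap I}\gamma_i(h)+\frac14\sum_{i>j,\ i\notin I}r_i(h)-\sum_{i>j,\ i\in I}\gamma_i(h)\Big].$$

Let $G$ contain each element of $[j]$ independently with probability $1/4$, and put

$$\Theta_j:=\mathbb E_G\,\mathbb E_{I\setminus[j]}\exp\big(\mathbb E_{I\cap[j]}\Psi_j\big).$$

The left side of the lemma is $\log\Theta_0$, and the right side is at least $\log\Theta_m$. We show that $\Theta_{j-1}\le\Theta_j$.

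Fix $G\cap[j-1]$ and $I\setminus[j]$. Let $\Phi(h)$ be the sum of the terms with $i\ne j$, which are the same in $\Psi_{j-1}$ and $\Psi_j$. With expectations over $I\cap[j-1]$, set

$$\psi(s):=\mathbb E\sup_h[\Phi(h)+s\,r_j(h)],\qquad u:=\psi(0)-\mathbb E\sup_h[\Phi(h)-\gamma_j(h)],\qquad v:=\psi(\tfrac14)-\psi(0).$$

Then $u\ge0$ and $0\le v\le1/4$. Since $\psi$ is convex, $\psi(1)-\psi(0)\ge4v$. After division by $e^{\psi(0)}$, the contribution to $\Theta_{j-1}$ is $\frac12(e^{-u}+e^v)$. The contribution to $\Theta_j$ is

$$\tfrac34+\tfrac14e^{(\psi(1)-\psi(0)-u)/2}\ge\tfrac34+\tfrac14e^{2v-u/2}.$$

With $y=e^{-u/2}\in[0,1]$, it remains to check that $2y^2+2e^v-3-e^{2v}y\le0$. This expression is convex in $y$. It equals $2e^v-3<0$ at $y=0$ and $-(e^v-1)^2\le0$ at $y=1$. □

We now bound the error probabilities of one learner under an arbitrary change of measure.

**Lemma 4.4.** *There is an absolute constant $C_1$ with the following property. Let $\mathbb P$ be the joint law of $S\sim P^n$ and the seed, and let $Q$ be another law with $\kappa:=\mathrm{KL}(Q\|\mathbb P)$. Define*

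$$\Lambda:=1+D_n(P)+\mathbb E_Q\,c_{h_S}(S),\qquad q_k(x):=Q\{\ell_{h_S}(x)>2^{-k}\}.$$

*Then, for every $k\ge1$,*

$$n\sum_{j\ge k}2^{-j}\int q_j^2\,dP\le C_1(\Lambda+2^{-k}\kappa),\qquad n2^{-k}\int q_k^{3/2}\,dP\le C_1(\Lambda+2^{-k}\kappa).$$

*Proof.* We may assume $\Lambda,\kappa<\infty$. It suffices to treat $k=1$. Indeed, consider the problem with loss $1\wedge2^{k-1}\ell_h$ and cost $2^{k-1}c_h$. Its overlap dimension is at most $2^{k-1}D$, its parameter $\Lambda$ is at most $2^{k-1}\Lambda$, and its $j$th error probability is $q_{j+k-1}$. Apply the case $k=1$ to it and divide by $2^{k-1}$.

*Symmetrization.* Under both $\mathbb P$ and $Q$, add an independent sample $(X_i')\sim P^n$ and an independent $I\subseteq[n]$. This leaves $\kappa$ unchanged. Put $z_i=X_i$ for $i\in I$ and $z_i=X_i'$ otherwise. Under $\mathbb P$, the sequence $z$ has law $P^n$ and is independent of $I$. By (4), Lemma 4.1 and the bound $e^v\le1+2v$ on $[0,1]$, every $w:\mathcal X\to[0,1]$ satisfies

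$$\mathbb E_QD(z)\le4\Lambda+2\kappa,\qquad\mathbb E_Q\sum_iw(z_i)\le\kappa+2n\int w\,dP. \tag{7}$$

Also, for any functions $\varphi_h:\mathcal X\to[0,1]$,

$$\mathbb E_Q\sum_{i\notin I}\varphi_{h_S}(z_i)=\frac n2\int\mathbb E_Q\,\varphi_{h_S}\,dP,\qquad\mathbb E_Q\sum_{i\in I}c_{h_S}(z_i)\le\Lambda. \tag{8}$$

*First inequality.* Let

$$w:=\sum_{j\ge1}2^{-j}q_j^2,\qquad\varphi_h:=\sum_{j\ge1}2^{-j}q_j\mathbf 1\{\ell_h>2^{-j}\},\qquad N:=n\int w\,dP.$$

Then $\mathbb E_Q\varphi_{h_S}=w$. Fix $z$ and a rule on some $G\subseteq[n]$. Let $p_{ij}$ be the probability that its output satisfies $\ell_h(z_i)>2^{-j}$. By $qp\le q^2/32+8p^2$ and (5),

$$\mathbb E\,\varphi_h(z_i)\le\frac{w(z_i)}{32}+8\sum_j2^{-j}p_{ij}^2\le\frac{w(z_i)}{32}+16\,\mathbb E[\ell_h(z_i)\wedge\ell_{h'}(z_i)].$$

Apply Lemma 4.3 with $r_i(h)=\varphi_h(z_i)$ and $\gamma_i(h)=16c_h(z_i)$. Choosing a near-maximizer on its right side for each value of $I\cap G$ defines a rule on $G$. Hence that right side is at most $\frac1{32}\sum_iw(z_i)+16D(z)$. It follows that

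$$Y:=\frac14\sum_{i\notin I}\varphi_{h_S}(z_i)-16\sum_{i\in I}c_{h_S}(z_i)-\frac1{32}\sum_iw(z_i)-16D(z)$$

satisfies $\mathbb E_{\mathbb P}e^Y\le1$. By (4), $\mathbb E_QY\le\kappa$. Substituting (7) and (8) gives

$$\frac N8\le\kappa+16\Lambda+\frac{\kappa+2N}{32}+16(4\Lambda+2\kappa),$$

so $N\le16(80\Lambda+34\kappa)$.

*Second inequality.* Fix $a\in(0,1)$, and let $R=\{q_1>a\}$ and $b=a/40$. Given $z$, associate with each $h$ a pattern on $\{i:z_i\in R\}$. Its $i$th entry is $1$ if $\ell_h(z_i)>1/2$, it is $0$ if $c_h(z_i)\le1/8$, and it is $*$ otherwise. Since $c_h\ge\ell_h$, this is well defined and every nonzero entry has cost greater than $1/8$.

Suppose these patterns shatter $G$. The rule that picks a pattern equal to $0$ on $I$ and $1$ on $G\setminus I$ has value at least $|G|(\frac14\cdot\frac12-\frac12\cdot\frac18)$. Thus $|G|\le16D(z)$. By Lemma 4.2 and $8\log2\le6$, the variable

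$$Y:=\log\tfrac32\sum_{i\notin I}\mathbf 1\{z_i\in R,\ \ell_{h_S}(z_i)>\tfrac12\}-6\sum_{i\in I}c_{h_S}(z_i)-48D(z)\log^2\tfrac1b-2b\sum_i\mathbf 1_R(z_i)$$

satisfies $\mathbb E_{\mathbb P}e^Y\le1$. Using (4), (7), (8) and $\log\frac32\ge\frac25$, we get

$$\tfrac15\,a\,nP(R)\le\kappa+6\Lambda+48(4\Lambda+2\kappa)\log^2\tfrac1b+2b\big(\kappa+2nP(R)\big).$$

Since $4b=a/10$, this yields $nP\{q_1>a\}\le2000(\Lambda+\kappa)\,a^{-1}\log^2(40/a)$. Multiply by $\frac32a^{1/2}$ and integrate over $a\in(0,1)$. The integral on the right converges, which proves the claim. □

The next two lemmas concern a finite set $\Omega$ with positive weights $\mu(x)$. Norms and inner products are those of $L^2(\mu)$.

**Lemma 4.5.** *Let $B,B'$ be random subsets of $\Omega$, let $Y$ be a finite-valued random variable, and put $W=B\cap B'$. Let $(\tau_x)$ be independent exponential variables with rates $\mu(x)$, independent of $(B,B',Y)$, and let $\Pi_s:=\{x\in W:\tau_x\le s\}$. Define*

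$$\alpha_s(x):=\mathbb P\{x\in B\mid Y,\Pi_s\},\qquad\alpha_s'(x):=\mathbb P\{x\in B'\mid Y,\Pi_s\},\qquad J(s):=\mathrm{MI}(W;\Pi_s\mid Y).$$

*Then $J$ is nondecreasing and, for every $\lambda>0$,*

$$\lambda\,\mathbb E\mu(W)\le\mathrm{MI}(B;B'\mid Y)+\int_0^\lambda\mathbb E\langle\alpha_s,\alpha_s'\rangle\,ds, \tag{9}$$

$$J(\lambda)\le3\,\mathrm{MI}(B;B'\mid Y)+4\int_0^\lambda\mathbb E\int(\alpha_s\alpha_s')^{3/4}\,d\mu\,ds. \tag{10}$$

*Proof.* Let $\eta(v)=v\log(1/v)$, with $\eta(0)=0$, and let $\beta_s(x):=\mathbb P\{x\in W\mid Y,\Pi_s\}$. We first compute $J'$. We have

$$\mathbb P\{\Pi_s=\pi\mid W,Y\}=\mathbf 1\{\pi\subseteq W\}\,e^{-s\mu(W)}\prod_{x\in\pi}(e^{s\mu(x)}-1).$$

Put $F_s(y,\pi):=\mathbb E[\mathbf 1\{\pi\subseteq W\}e^{-s\mu(W)}\mid Y=y]$. By Bayes' rule,

$$J(s)=-s\,\mathbb E\mu(W)-\mathbb E\log F_s(Y,\Pi_s),\qquad\beta_s(x)=\frac{F_s(Y,\Pi_s\cup\{x\})}{F_s(Y,\Pi_s)}. \tag{11}$$

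Given $(W,Y)$, the process $\Pi_s$ is a finite Markov chain that adds each missing $x\in W$ at rate $\mu(x)$. On its states, $F_s$ is positive and smooth in $s$. The partial derivative $\partial_s\log F_s$, evaluated at $(Y,\Pi_s)$, is $-\mathbb E[\mu(W)\mid Y,\Pi_s]$. Its contribution to $J'$ therefore cancels the first term in (11). Only the jumps remain, and $\beta_s=1$ on $\Pi_s$, so

$$J'(s)=-\sum_x\mu(x)\,\mathbb E[\mathbf 1\{x\in W\}\log\beta_s(x)]=\mathbb E\int\eta(\beta_s)\,d\mu\ge0. \tag{12}$$

The same computation applies with $(Y,B)$ in place of $Y$. Then $\beta_s$ is replaced by $\widetilde\beta_s(x):=\mathbb P\{x\in W\mid Y,B,\Pi_s\}$. Given $(Y,\Pi_s)$, this variable has mean $\beta_s(x)$ and vanishes outside the event $\{x\in B\}$, which has probability $\alpha_s(x)$. Jensen's inequality on that event gives

$$\mathbb E[\eta(\widetilde\beta_s(x))\mid Y,\Pi_s]\le\beta_s(x)\log\frac{\alpha_s(x)}{\beta_s(x)}.$$

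The analogous bound holds for $B'$. Here and below, terms with the factor $\beta_s(x)=0$ are zero.

Since $\Pi_\lambda$ depends on $(B,B',Y)$ only through $W$, the chain rule gives

$$0\le\mathrm{MI}(B;B'\mid Y,\Pi_\lambda)=\mathrm{MI}(B;B'\mid Y)+\mathrm{MI}(W;\Pi_\lambda\mid Y,B)+\mathrm{MI}(W;\Pi_\lambda\mid Y,B')-J(\lambda).$$

Write the last three terms as integrals of their derivatives. This yields

$$\int_0^\lambda\mathbb E\int\beta_s\log\frac{\beta_s}{\alpha_s\alpha_s'}\,d\mu\,ds\le\mathrm{MI}(B;B'\mid Y).$$

Now (9) follows from $\beta\log(\beta/\gamma)\ge\beta-\gamma$. The same elementary inequality gives

$$\beta\log\frac\beta{\alpha\alpha'}=\frac13\eta(\beta)+\frac43\beta\log\frac\beta{(\alpha\alpha')^{3/4}}\ge\frac13\eta(\beta)-\frac43(\alpha\alpha')^{3/4},$$

and (10) follows from (12). □

We now sum over scales. If $\Omega=\Omega_1\sqcup\dots\sqcup\Omega_K$ and $g:\Omega\to\mathbb R$, write $g_k:=g\mathbf 1_{\Omega_k}$ and $g_{\ge k}:=\sum_{j\ge k}g_j$.

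**Lemma 4.6.** *Let $V,V'$ be random elements of $\{0,1\}^\Omega$ with $\mathrm{MI}(V;V')\le A$, where $A>0$. Suppose that, for every $k\in[K]$ and every finite-valued $U$ jointly distributed with $V$,*

$$\max\Big\{\mathbb E\big\|\mathbb E[V_{\ge k}\mid U]\big\|^2,\ \ \mathbb E\int\mathbb E[V_k\mid U]^{3/2}\,d\mu\Big\}\le A+2^{-k}\,\mathrm{MI}(V;U). \tag{13}$$

*Suppose the same holds for $V'$. Then $\mathbb E\langle V,V'\rangle\le300A$.*

*Proof.* Every statement about $V$ below has a symmetric counterpart for $V'$.

*Step 1: summaries.* For finite-valued $U$, let

$$\mathcal E_k(U):=\mathbb E\big\|\mathbb E[V_{\ge k}\mid U]\big\|^2-2^{1-k}\,\mathrm{MI}(V;U).$$

By (13), $\mathcal E_k(U)\le A-2^{-k}\mathrm{MI}(V;U)$. A constant $U$ has $\mathcal E_k(U)\ge0$. So we can choose $U_k$ with $\mathcal E_k(U_k)$ nonnegative and within $2^{-k}A$ of the supremum. Put $M^{(k)}:=\mathbb E[V_{\ge k}\mid U_k]$. Nonnegativity and (13) give

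$$\mathrm{MI}(V;U_k)\le2^kA,\qquad\mathbb E\|M^{(k)}\|^2\le2A. \tag{14}$$

For any finite-valued $Y$, we have $\mathcal E_k((U_k,Y))-\mathcal E_k(U_k)\le2^{-k}A$. By orthogonality and the chain rule, this says

$$\mathbb E\big\|\mathbb E[V_{\ge k}\mid U_k,Y]-M^{(k)}\big\|^2\le2^{-k}\big(A+2\,\mathrm{MI}(V;Y\mid U_k)\big). \tag{15}$$

Generate each $U_k$ from $V$, and each $U_k'$ from $V'$, with fresh independent randomness. Then

$$\mathrm{MI}\big(V,U_1,\dots,U_K\,;\,V',U_1',\dots,U_K'\big)=\mathrm{MI}(V;V')\le A. \tag{16}$$

*Step 2: one scale.* Fix $k$. Apply Lemma 4.5 to the supports $B,B'$ of $V_k,V_k'$, with $Y=(U_k,U_k')$, $\lambda=2^{k/2}/8$, and clocks independent of everything above. By (16), $\mathrm{MI}(B;B'\mid Y)\le A$. For $s\le\lambda$,

$$\mathrm{MI}(V;U_k',\Pi_s\mid U_k)=\mathrm{MI}(V;U_k'\mid U_k)+\mathrm{MI}(V;\Pi_s\mid Y)\le A+J(\lambda). \tag{17}$$

Together with (14), this gives $\mathrm{MI}(V;Y,\Pi_s)\le2^kA+A+J(\lambda)$. Hence (13) gives $\mathbb E\int\alpha_s^{3/2}d\mu\le3A+2^{-k}J(\lambda)$, and likewise for $\alpha_s'$. By (10) and Cauchy–Schwarz,

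$$J(\lambda)\le3A+4\lambda\big(3A+2^{-k}J(\lambda)\big)\le3A+\tfrac32\,2^{k/2}A+\tfrac12J(\lambda).$$

Since $J(\lambda)$ is finite, $J(\lambda)\le9\cdot2^{k/2}A$. Substituting (17) into (15) and keeping only scale $k$, we obtain

$$\mathbb E\|\alpha_s-M^{(k)}_k\|^2\le21\cdot2^{-k/2}A.$$

By Cauchy–Schwarz and (14),

$$\mathbb E\langle\alpha_s,\alpha_s'\rangle\le\mathbb E\langle M^{(k)}_k,M'^{(k)}_k\rangle+2\sqrt{42}\cdot2^{-k/4}A+21\cdot2^{-k/2}A.$$

Divide (9) by $\lambda$ and note that $A/\lambda=8\cdot2^{-k/2}A$. This gives

$$\mathbb E\langle V_k,V_k'\rangle\le\mathbb E\langle M^{(k)}_k,M'^{(k)}_k\rangle+42\cdot2^{-k/4}A. \tag{18}$$

*Step 3: telescoping.* Let $Y$ be a random vector determined by $U_1',\dots,U_K'$, with $\mathbb E\|Y\|^2\le2A$. By (16), $\mathrm{MI}(V;Y\mid U_k)\le A$. Conditioning on $(U_k,Y)$ and using (15),

$$\big|\mathbb E\langle V_{\ge k}-M^{(k)},Y\rangle\big|=\big|\mathbb E\langle\mathbb E[V_{\ge k}\mid U_k,Y]-M^{(k)},Y\rangle\big|\le\sqrt6\cdot2^{-k/2}A.$$

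Put $N^{(k)}:=M^{(k)}_{\ge k+1}$ and $M^{(K+1)}:=0$. If $Y$ is supported on the scales above $k$, the last bound for $k$ and for $k+1$ gives

$$\big|\mathbb E\langle M^{(k+1)}-N^{(k)},Y\rangle\big|\le5\cdot2^{-k/2}A. \tag{19}$$

For $k=K$ this is trivial. Let $\Gamma_k:=\mathbb E\langle M^{(k)},M'^{(k)}\rangle$. By (19) and its symmetric counterpart,

$$\begin{aligned}\mathbb E\langle M^{(k)}_k,M'^{(k)}_k\rangle&=\Gamma_k-\mathbb E\langle N^{(k)},N'^{(k)}\rangle\\&=\Gamma_k-\Gamma_{k+1}+\mathbb E\langle M^{(k+1)}-N^{(k)},M'^{(k+1)}\rangle+\mathbb E\langle N^{(k)},M'^{(k+1)}-N'^{(k)}\rangle\\&\le\Gamma_k-\Gamma_{k+1}+10\cdot2^{-k/2}A.\end{aligned}$$

Insert this into (18) and sum over $k$. Since $\Gamma_1\le2A$ and $\Gamma_{K+1}=0$,

$$\mathbb E\langle V,V'\rangle\le2A+52A\sum_{k\ge1}2^{-k/4}\le300A.\qquad\square$$

*Proof of Theorem 2.1.* Take $C:=1200C_1$, and let $E$ be the event in the theorem. We may assume $\mathbb P(E)=e^{-\kappa}>0$. Let $\omega,\omega'$ be the two pairs of a sample and a seed. Let $Q$ be their joint law conditioned on $E$, with marginals $Q_1,Q_2$, and let $\mathbb P_0$ be the unconditioned law of each pair. Then

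$$\kappa=\mathrm{KL}(Q\|\mathbb P_0\otimes\mathbb P_0)=\mathrm{MI}_Q(\omega;\omega')+\mathrm{KL}(Q_1\|\mathbb P_0)+\mathrm{KL}(Q_2\|\mathbb P_0). \tag{20}$$

From now on we work under $Q$. Put

$$A:=1+D_n(P)+\mathbb E_Q[c_{h_S}(S)+c_{h_T}(T)]+\kappa.$$

This is finite, because $Z\le1$ bounds the costs on $E$.

Fix $K$ and a finite measurable partition of $\mathcal X$. Let $\Omega_k$ consist of the pairs $(k,F)$, where $F$ is a cell with $P(F)>0$. Define

$$\mu(k,F):=\frac{n2^{-k}P(F)}{4C_1},\qquad V(k,F):=\mathbf 1\big\{P(\ell_{h_S}>2^{-k}\mid F)>\tfrac12\big\},$$

and define $V'$ from $h_T$ in the same way. By (20), $\mathrm{MI}(V;V')\le A$.

We verify (13). It depends only on the law of $(V,U)$, so we may generate $U$ from $V$ with fresh randomness. Let $Q^u$ be the law of $\omega$ given $U=u$. By the chain rule and (20),

$$\mathbb E\,\mathrm{KL}(Q^U\|\mathbb P_0)=\mathrm{KL}(Q_1\|\mathbb P_0)+\mathrm{MI}(\omega;U)\le\kappa+\mathrm{MI}(V;U).$$

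Let $q_k^u$ be the functions of Lemma 4.4 for $Q^u$. Since $V(k,F)\le2P(\ell_{h_S}>2^{-k}\mid F)$, Jensen's inequality gives

$$P(F)\,\mathbb E[V(k,F)\mid U=u]^r\le4\int_F(q_k^u)^r\,dP,\qquad r\in\{3/2,2\}.$$

Sum over cells and scales, apply Lemma 4.4 to $Q^u$, and average over $u$. This proves (13). The argument for $V'$ is identical. Lemma 4.6 now gives

$$n\sum_{k\le K}2^{-k}\,\mathbb E_Q\sum_FP(F)V(k,F)V'(k,F)\le CA.$$

By joint measurability, all the functions $\ell_{h_S},\ell_{h_T}$ are measurable for one countably generated $\sigma$-field on $\mathcal X$. Refine the partition along a sequence that generates it. By martingale convergence, for each outcome the union of the cells with $V(k,F)=1$ converges in $P$-measure to $\{\ell_{h_S}>2^{-k}\}$, and likewise for $V'$. Pass to the limit by bounded convergence, let $K\to\infty$, and use (5). We obtain $\mathbb E_Q[nZ]\le CA$.

On the other hand, the definition of $E$ gives $\mathbb E_Q[nZ]>C(A-\kappa+t)$. Hence $\kappa>t$. □

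The corollaries require three estimates of the overlap dimension, which are proved in Appendix A.

**Lemma 4.7.** *For every $z\in\mathcal X^n$, the following hold.*

*(a) In realizable binary classification, $D(z)\le360\,\mathrm{VC}(\mathcal F|_z)$.*

*(b) In every interpolation problem, $D(z)\le2+32n\varepsilon_n$.*

*(c) In the setting of Corollary 2.4(ii), with cost $c_f=4\ell_f$, we have $D(z)\le48nR_n^2$.*

*Proof of Corollary 2.2.* The first claim is Theorem 2.1 with Lemma 4.7(a). The majority errs only on the union of the three pairwise overlaps. Apply Theorem 2.1 to each pair with $t=\log(4/\delta)$, and apply the second part of Lemma 4.1 to $S_1$ with $\delta/4$. A union bound and Lemma 4.7(a) complete the proof. □

*Proof of Corollary 2.3.* Part (i) is Theorem 2.1 with Lemma 4.7(b).

For (ii), let $t\ge1$ and $v=\min\{1,t/n\}$. Suppose first that $\varepsilon_n\le v$. Let $h$ fit $x_0$ and have $\ell_h(x_1)\ge1/2$. Put mass $v/4$ on $x_1$ and the rest on $x_0$. Return $h$ if the sample contains only $x_0$, and $h^\star$ otherwise. Both samples miss $x_1$ with probability $(1-v/4)^{2n}\ge e^{-nv}\ge e^{-t}$. In that case $Z\ge v/8\ge(\varepsilon_n+v)/16$.

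Now suppose that $\varepsilon_n>v$, so that $\varepsilon_n>1/n$. Choose a distribution and an interpolator with $\mathbb EZ\ge\varepsilon_n/2$. Integrating (2) gives $\mathbb EZ^2\le C'\varepsilon_n^2$ for an absolute constant $C'$. By the Paley–Zygmund inequality,

$$\mathbb P\{Z\ge\varepsilon_n/4\}\ge\frac{(\mathbb EZ)^2}{4\,\mathbb EZ^2}\ge\frac1{16C'}.$$

Take $t_0=\max\{1,\log(16C')\}$. □

*Proof of Corollary 2.4.* The median of three numbers lies between any two of them. By quasi-convexity, the loss of the median is therefore at most the second largest of the three losses. Thus $L(\widehat f)$ is at most the sum of the three pairwise overlaps. Part (ii) follows from Theorem 2.1, Lemma 4.7(c) and a union bound.

Part (i) follows in the same way from (2), once we show $\varepsilon_n\le2r_n$. Fix $(\xi,y)$ and $\theta\in[0,1]$. The set $\{\phi(\cdot,y)>\theta\}$ is a union of two disjoint, possibly empty, intervals. Let $p_-,p_+$ be the probabilities that $f_S(\xi)$ falls in each. If the first two predictions fall in the same interval, so does the median. Hence its loss exceeds $\theta$ with probability at least $p_-^2+p_+^2\ge(p_-+p_+)^2/2$. Integrating over $\theta$ and $P$ gives $\mathbb EL(\widehat f)\ge\mathbb EZ/2$. □

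## 5 Conclusion

For the majority or median of three interpolators, a worst-case bound in expectation always implies the corresponding high-probability bound, whatever the class and the bounded quasi-convex loss. In binary classification, only the VC dimension of the sample matters. We have not optimized the constants.

Our tightness statement concerns the overlap of worst-case interpolators. It does not assert optimality among all learners, which can fail in regression [Høgsgaard et al., 2026]. Also, the training cost enters Theorem 2.1 with a constant factor. It would be interesting to obtain, at this level of generality, excess risk bounds of the kind that Mathiasen et al. [2026] prove for VC classes.

## A Deferred Proofs

*Proof of Lemma 4.1.* By definition, $D$ does not increase when we pass to a subsequence. It is also subadditive over partitions of the index set. Indeed, a rule on $G$ induces a rule on any $G_1\subseteq G$ by treating $I\setminus G_1$ as internal randomness, and this preserves the summands of (3) with $i\in G_1$.

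Given $z,y,y'\in\mathcal X^n$, split the indices into those with $z_i=y_i$, the remaining ones with $z_i=y_i'$, and the rest. Since $D$ is at most the length of its argument, we obtain

$$D(z)\le2\sup_{y\in\mathcal B}D(y)+\rho_{\mathcal B}(z)$$

for every nonempty $\mathcal B$. Take $\mathcal B=\{D\le2D_n(P)\}$, which has probability at least $1/2$. Lemma 2.5 gives the first claim.

For the second, take $\mathcal B=\{2D<D_n(P)-2\log_2(1/\delta)\}$, and suppose $P^n(\mathcal B)>\delta$. Lemma 2.5 and Jensen's inequality give $\mathbb E\rho_{\mathcal B}<2\log_2(1/\delta)$. Taking expectations in the last display yields $D_n(P)<D_n(P)$, a contradiction. □

*Proof of Lemma 4.2.* For real $M\ge0$ and $b\in(0,1]$,

$$\sum_{j\le M}\binom mj\le b^{-M}(1+b)^m\le b^{-M}e^{bm}. \tag{21}$$

Let $s(\mathcal C')$ be the number of sets shattered by $\mathcal C'$. The empty set counts exactly when $\mathcal C'\ne\emptyset$. Put $M:=\log_2s(\mathcal C)$. By (21) with $b^2$ in place of $b$, we have $M\log2\le2d\log(1/b)+b^2m$.

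Let $\mathcal C'_{i,g}=\{\pi\in\mathcal C':\pi_i=g\}$. Then $s(\mathcal C')\ge s(\mathcal C'_{i,0})+s(\mathcal C'_{i,1})$. Indeed, a set shattered by either subfamily omits $i$ and is shattered by $\mathcal C'$. If both subfamilies shatter it, then $\mathcal C'$ also shatters its union with $\{i\}$.

Given $\pi\in\mathcal C$, we build $\bar\pi\in\{0,1\}^m$. Start with $\mathcal C'=\mathcal C$ and scan $i=1,\dots,m$. Let $g\in\{0,1\}$ maximize $s(\mathcal C'_{i,g})$, with ties broken toward $0$. If $\pi_i=1-g$, then *record* $i$, set $\bar\pi_i=1-g$, and replace $\mathcal C'$ by $\mathcal C'_{i,1-g}$. Otherwise set $\bar\pi_i=g$.

The family $\mathcal C'$ always contains $\pi$, and each record at least halves $s(\mathcal C')$. So at most $M$ indices are recorded, and they determine $\bar\pi$. By (21) and $b\log(1/b)\le1/e$, the logarithm of the number of distinct $\bar\pi$ is at most

$$M\log(1/b)+bm\le3d\log^2(1/b)+2bm.$$

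Finally, $\{i:\pi_i=1\}\subseteq\{i:\bar\pi_i=1\}\subseteq\{i:\pi_i\ne0\}$. Hence the expression being maximized does not decrease when $\pi$ is replaced by $\bar\pi$. For a fixed $\bar\pi$, it is a product of independent factors of mean one. Bounding the maximum by the sum over all $\bar\pi$ completes the proof. □

*Proof of Lemma 4.7.* In (a) and (b), we need only consider rules whose output fits $z_i$ for all $i\in I$, since other rules have value $-\infty$.

(a) Put $d=\mathrm{VC}(\mathcal F|_z)$. Fix a rule on $G$, let $p_i$ be the probability that its output errs on $z_i$, and let $G_a=\{i\in G:p_i>a\}$. Apply Lemma 4.2 to the error patterns on $G_a$, with $b=a/10$. By Jensen's inequality,

$$\tfrac25\,a|G_a|\le\log\tfrac32\sum_{i\in G_a}p_i\le3d\log^2(10/a)+\tfrac15\,a|G_a|.$$

Hence the value of the rule is

$$\sum_{i\in G}p_i^2=\int_0^12a|G_a|\,da\le30d\int_0^1\log^2(10/a)\,da\le360d.$$

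(b) Let $u_h(x,\theta)=\mathbf 1\{\ell_h(x)>\theta\}$ for $\theta\in[0,1]$, and let $\|\cdot\|_P$ be the norm of $L^2(P\otimes d\theta)$. For independent and identically distributed $h,h'$,

$$\mathbb E\int\ell_h\wedge\ell_{h'}\,dP=\|\mathbb Eu_h\|_P^2.$$

We first show that

$$m\varepsilon_m\le8n\varepsilon_n,\qquad1\le m\le n. \tag{22}$$

Take a distribution $P$ and an interpolator for $m$ points, with output $h$. By Jensen's inequality, there is an $x_0$ such that $u_0:=\mathbb E[u_h\mid X_1=x_0]$ has $\|u_0\|_P\ge\|\mathbb Eu_h\|_P$. Let $p=m/(2n)$ and $P'=(1-p)\delta_{x_0}+pP$.

Define an interpolator for $n$ points from $P'$ as follows. It samples the mixture component of each point from its conditional law. If at most $m-1$ points are assigned to $P$, it pads them to $m-1$ points with fresh draws from $P$, prepends $x_0$, and runs the given interpolator. Otherwise it returns $h^\star$. By Markov's inequality, the first case has probability at least $1/2$. So the mean of $u_h$ for the new output is at least $u_0/2$ pointwise. Since $P'\ge pP$, we get $\varepsilon_n\ge p\|u_0\|_P^2/4$, which proves (22).

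Now fix a rule on $G$, with $N=|G|\ge1$. Let $P$ be the empirical distribution of $(z_i)_{i\in G}$, and let $u^{(m)}=\mathbb E[u_h\mid|I|=m]$. By convexity, the value of the rule is

$$N\|\mathbb Eu_h\|_P^2\le N\sum_{m=0}^N\mathbb P\{|I|=m\}\,\|u^{(m)}\|_P^2.$$

For $m\ge1$, consider the following interpolator for $m$ points from $P$. It assigns to each sample point a uniformly random index $i\in G$ with $z_i$ equal to that point. It completes the resulting indices uniformly at random to a set of size $m$, and applies the rule to this set. (On samples outside the support of $P$ it returns $h^\star$.) By symmetry, the set is uniform among the subsets of size $m$. Hence $\|u^{(m)}\|_P^2\le\varepsilon_m\le16n\varepsilon_n/(m+1)$, by (22). Also $\|u^{(0)}\|_P^2\le1$. Since $\mathbb E[1/(|I|+1)]\le2/(N+1)$, the value is at most $2(1+16n\varepsilon_n)$.

(c) Write $z_i=(\xi_i,y_i)$. We claim that all nonnegative weights $(v_i)_{i\in G}$ satisfy

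$$\mathbb E\sup_f\sum_{i\in G}\sigma_iv_if(\xi_i)\le\sqrt{12n}\,R_n\|v\|_2. \tag{23}$$

We use a replication argument familiar from the theory of type in Banach spaces. Assume $\|v\|_2=1$ and repeat $\xi_i$ exactly $k_i=\lceil nv_i^2\rceil$ times. This gives $m\le2n$ points. The sequence $mR_m$ is nondecreasing and subadditive, so $mR_m\le2nR_n$.

Let the $\zeta_i$ be independent sums of $k_i$ uniform signs. Since $\mathbb E\zeta_i^4\le3k_i^2$, Hölder's inequality gives $\mathbb E|\zeta_i|\ge\sqrt{k_i/3}\ge v_i\sqrt{n/3}$. The left side of (23) is convex and even in each weight, so it is nondecreasing in each nonnegative weight. By Jensen's inequality,

$$2nR_n\ge\mathbb E\sup_f\sum_i\sigma_i|\zeta_i|f(\xi_i)\ge\sqrt{n/3}\;\mathbb E\sup_f\sum_i\sigma_iv_if(\xi_i),$$

which proves (23).

The contraction lemma [Shalev-Shwartz and Ben-David, 2014, Lemma 26.9] states that $\mathbb E\sup_a\sum_i\sigma_ia_i$ does not increase when a $1$-Lipschitz map is applied to each coordinate $a_i$. So (23) also holds with $|f(\xi_i)-y_i|$ in place of $f(\xi_i)$.

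Fix a rule on $G$ with output $f$. Put $g_i=|f(\xi_i)-y_i|$, $p_i=\mathbb Eg_i$ and $\sigma_i=1-2\cdot\mathbf 1\{i\in I\}$. Using $2p_ig_i\le p_i^2+g_i^2$,

$$\|p\|_2^2=\mathbb E\sum_{i\in G}\sigma_ip_ig_i+2\,\mathbb E\sum_{i\in I}p_ig_i\le\sqrt{12n}\,R_n\|p\|_2+\tfrac12\|p\|_2^2+\mathbb E\sum_{i\in I}g_i^2.$$

The first term on the right is at most $12nR_n^2+\frac14\|p\|_2^2$. Therefore

$$\|p\|_2^2-4\,\mathbb E\sum_{i\in I}g_i^2\le48nR_n^2.$$

If $g_i'$ is an independent copy of $g_i$, then $\mathbb E[g_i^2\wedge g_i'^2]\le\mathbb E[g_ig_i']=p_i^2$. So the left side of the last display bounds the value of the rule. □
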